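# Conformal Prediction for a Node That Has Not Yet Joined the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under peer effects, a node that joins a network can change the responses of the nodes already in it. Responses recorded before its arrival are then not exchangeable with its own, and existing guarantees for conformal prediction do not apply. We show that split conformal prediction remains approximately valid on every jointly exchangeable network when peer effects are monotone, saturate, and can be overridden by individual noise. No contraction condition or uniqueness of equilibrium is needed. With $n$ calibration nodes and bounded, jittered scores, the coverage error is $O((1+\Lambda)/\sqrt n)$, where $\Lambda$ measures sensitivity to the training responses, and this rate is attained. An arbitrary classifier is safe when trained on $o(\sqrt n)$ responses and can fail almost completely beyond that order. We also prove asymptotic validity conditional on the pre-arrival data, and asymptotic validity under peer effects of mixed sign.

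## 1 Introduction

Many prediction problems on networks concern someone who is about to arrive. A school places a transfer student in a class and wants to predict the student's grades. A service knows the contacts of a prospective user and wants to predict whether the user will adopt a feature. In both cases, the available responses were recorded before the arrival.

Lunde, Levina and Zhu [14] showed that conformal prediction with network covariates gives sets satisfying
$$P(Y_N\in\hat C_\alpha)\ge 1-\alpha \tag{1}$$
for a test node $N$, provided the data are jointly exchangeable. Their theory covers a nonparametric autoregressive model in which each response depends on an average of the others, so that the responses solve a system of simultaneous equations. In that model the test node is already part of the system. It has influenced everyone else, and only its response is missing.

For a newcomer, the observed responses solve one system and the target belongs to the solution of another. If peer effects are weak, a contraction argument shows that the two solutions are close. If they are strong, one arrival can start or stop a cascade that reaches the whole network. Does (1) survive?

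Our first contribution is a positive answer for monotone peer effects. We prove that an arrival changes the response of a given node by $O(n^{-1/2})$ in expectation, whatever the degrees of the network and however steep the response function. This leads to finite-sample coverage bounds for general fitted scores.

Our second contribution is to show that these bounds have the right order. Two practices that cost no coverage in [14] have a price for newcomers. Predicting from the responses of $d$ neighbors can lose coverage of order $d^{-1/2}$, which does not vanish at bounded degree. An unrestricted learner can lose almost all coverage once its training sample is much larger than $\sqrt n$.

We also show that, in graphon models, any Lipschitz score fitted before the arrival gives asymptotically correct coverage conditional on the pre-arrival data. A separate argument treats networks in which some nodes imitate their neighbors and others avoid them.

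Section 2 reviews related work, and Section 3 describes the models and the algorithm. Section 4 states the validity results. Section 5 gives the examples that establish sharpness, and Section 6 discusses open questions. Proofs are in the Appendix.

## 2 Related Work

### 2.1 Conformal Prediction on Networks

The general theory of conformal prediction is developed in [22]. Validity for node-level prediction under permutation symmetry is proved in [10, 14]. Later work treats non-uniform sampling [13], dyadic responses with missingness [15], and near-conditional coverage for jointly exchangeable networks [20].

The closest results concern nodes that appear after calibration. Proposition 3 of [14] gives asymptotic validity when the calibration covariates omit the test node, assuming that the scores are close to i.i.d. variables. Under strong peer effects this assumption can fail, because the empirical distribution of the responses can remain random in the limit. Clarkson [7] reweights calibration nodes by proximity, and Xu, Lu and Giannakis [24] adapt thresholds using sequential feedback. Zargarbashi and Bojchevski [25] recover exact coverage by recomputing the calibration scores on the enlarged graph, with labels that arrivals do not change. We also recompute covariates, but the responses cannot be recomputed.

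The general bounds of [4] involve total variation distances that would still have to be controlled in our models. Work on performativity [16] studies shifts caused by deploying the predictor. We know of no earlier guarantee for a test node whose arrival moves the equilibrium that generated the calibration data.

### 2.2 Sensitivity of Network Equilibria

The effect of deleting a node is explicit in linear models under a spectral condition [3]. Nonlinear approximation results typically assume a contraction or another limit on the strength of interactions [12, 19]. Threshold models [9, 23] need not satisfy such conditions, and in them one local change can affect any number of agents [11].

Several of our tools are classical. Least equilibria and their comparison are standard for games with complementarities [21]. That independent noise limits the average influence of a player is shown in [2, 8]; the proof by Bessel's inequality is familiar for monotone Boolean functions [18]. Those results change one input of a fixed system. Our additional step is to trap the *deletion* of a node, which raises some neighborhood averages and lowers others, between two such changes. Theorem 3 uses the leave-one-out variance calculation from stability theory [6]. Theorem 4 uses convexity in a random field, in the spirit of [1].

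## 3 Problem Setup and the Prediction Algorithm

### 3.1 Models with Peer Effects

There are $N=k+n+1$ nodes. Nodes $1,\dots,k$ are used for training, the nodes in $\mathcal I_0=\{k+1,\dots,k+n\}$ are used for calibration, and node $N$ is the newcomer. We call the first $N-1$ nodes incumbents and put $\mathcal I=\mathcal I_0\cup\{N\}$.

Node $i$ has a type $U_i=(X_i,\xi_i)$, with $X_i$ observed and $\xi_i$ latent, and a noise variable $\epsilon_i$. The $N\times N$ connection matrix $A$ is nonnegative with zero diagonal. It may be weighted or directed, and it is known at prediction time.

**Assumption 1.** The array $(U_i,U_j,A_{ij})_{i,j\le N}$ is jointly exchangeable. The $\epsilon_i$ are i.i.d. and independent of $(U,A)$.

Any fixed network with randomly permuted labels qualifies. So does the *sparse graphon model*, in which the types are i.i.d., the $\xi_i$ are uniform on $[0,1]$, and edges appear independently with probabilities $\min\{\rho_NW(\xi_i,\xi_j),1\}$. Here $0<\rho_N\le1$, and $W\ge0$ is symmetric with integral one.

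For a population $\mathcal S\subseteq[N]$, define the neighborhood average
$$m_i^{\mathcal S}(y)=\frac{\sum_{j\in\mathcal S}A_{ij}y_j}{\sum_{j\in\mathcal S}A_{ij}},\qquad 0/0=0 .$$
Each setting below assigns responses $Y^{\mathcal S}$ to every population, using the same types and noise. We observe $Y=Y^{[N-1]}$. The target is $Y_N^*$, where $Y^*=Y^{[N]}$.

**Setting A (Monotone peer effects).** Let $\epsilon_i$ be uniform on $(0,1)$, and let $Y^{\mathcal S}$ be the coordinatewise least solution of
$$y_i=f\big(U_i,m_i^{\mathcal S}(y),\epsilon_i\big),\qquad i\in\mathcal S. \tag{2}$$
The measurable function $f(u,t,e)$ is nondecreasing in $t$ and $e$ and left-continuous in $t$. For constants $a<b$, $R<\infty$ and $\delta\in(0,1/2]$, it satisfies two conditions.

1. *Saturation.* It is constant in $t$ on $(-\infty,a]$ and on $[b,\infty)$, and $f(u,b,e)-f(u,a,e)\le R$.
2. *Overriding noise.* For all $u$ and $t$, $f(u,t,e)\le a$ if $e\le\delta$, and $f(u,t,e)\ge b$ if $e>1-\delta$.

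The least solution always exists, as shown in the Appendix. Equation (2) is the one-hop peer effect part of Setting 2 in [14], without the uniqueness requirement.

For binary responses, take $a=0$ and $b=R=1$. Saturation is then no restriction. The noise condition says that each node has probability at least $\delta$ of choosing each response regardless of its neighbors. This covers logit and probit models with bounded covariates and any nonnegative peer coefficient, as well as threshold cascades with some stubborn nodes. For continuous responses, it covers a bounded, saturating regression function plus Gaussian noise.

**Setting B (Peer effects of mixed sign).** Let $A$ be binary and symmetric, let $\epsilon_i\sim N(0,1)$, and put $d_i^{\mathcal S}=\max\{1,\sum_{j\in\mathcal S}A_{ij}\}$. Consider
$$y_i=\mathbf 1\Big\{\gamma_i+\frac1{d_i^{\mathcal S}}\sum_{j\in\mathcal S}A_{ij}(\beta_{ij}y_j+\gamma_{ij})+\epsilon_i>0\Big\}. \tag{3}$$
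Here $\gamma_i$ is a function of $U_i$, while $\gamma_{ij}$ and $\beta_{ij}=\beta_{ji}$ are functions of $(U_i,U_j)$. All are bounded in absolute value by an arbitrary constant $B_0$. Let $Y^{\mathcal S}$ be the almost surely unique maximizer over $\{0,1\}^{\mathcal S}$ of
$$\Phi_{\mathcal S}(y)=\sum_{i<j}A_{ij}\beta_{ij}y_iy_j+\sum_iy_i\Big[d_i^{\mathcal S}(\gamma_i+\epsilon_i)+\sum_jA_{ij}\gamma_{ij}\Big],$$
where all sums run over $\mathcal S$. Changing one coordinate shows that this maximizer solves (3). It is therefore the solution whenever there is only one, and otherwise it is the usual selection in a potential game [5, 17].

### 3.2 Nonconformity Scores

Write $s_i(y;\mathbf y)$ for the score of node $i\in\mathcal I$ at response $y$, when the training responses are $\mathbf y=(y_1,\dots,y_k)$. The function $s_i$ is determined by $(A,X)$, so it may involve degrees, embeddings or any other network covariates. We always require equivariance: permuting the labels in $\mathcal I$ permutes the functions $s_i$ in the same way.

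**Assumption 2.** There is a nonnegative matrix $H=H(A,X)$, equivariant in the same sense, such that for all possible response values,
$$|s_i(y;\mathbf y)-s_i(y';\mathbf y')|\le|y-y'|+\sum_{j\le k}H_{ij}|y_j-y_j'| .$$

We measure sensitivity to the training responses by
$$\Lambda=E\sum_{j\le k}\Big(\frac1{n+1}\sum_{i\in\mathcal I}H_{ij}^2\Big)^{1/2}.$$

**Example 1: Pretrained models.** The absolute residual of a model fitted on other data has $\Lambda=0$.

**Example 2: Linear smoothers.** Let $s_i=|y-(L\mathbf y)_i|$ with $L=L(A,X)$, as in least squares, ridge or kernel regression. The Cauchy–Schwarz inequality gives
$$\Lambda^2\le k\,E\|L_{N\cdot}\|_2^2 .$$
The right side is an effective number of parameters. If the smoother averages the responses of a node's $D$ training neighbors, it equals $k\,E[D^{-1};D\ge1]$.

**Example 3: Arbitrary classifiers.** With integer responses and scores in $[0,1]$, we may take $H_{ij}=1$, so that $\Lambda=k$.

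### 3.3 Split Conformal Prediction

> **Algorithm 1.** *Input:* $Y_1,\dots,Y_{N-1}$, $X$, $A$, a level $\alpha$, and a jitter scale $\tau\ge0$.
>
> 1. Compute $S_i=s_i(Y_i;Y_{1:k})$ for $i\in\mathcal I_0$.
> 2. Draw independent standard Laplace variables $V_i$ for $i\in\mathcal I$.
> 3. Set
> $$p(y)=\frac{1+\#\{i\in\mathcal I_0:S_i+\tau V_i\ge s_N(y;Y_{1:k})+\tau V_N\}}{n+1}.$$
> 4. Return $\hat C_\alpha=\{y:p(y)>\alpha\}$.

With $\tau=0$ and $k=n$, this is the procedure of [14] applied to pre-arrival responses. It uses no knowledge of the peer effects.

## 4 Main Results: Validity for a Newcomer

### 4.1 Finite-Sample Unconditional Validity

We begin with the effect of one node on the equilibrium. Write $Y^{(l)}=Y^{[N]\setminus\{l\}}$.

**Theorem 1 (Influence of an arrival).** *In Setting A, under Assumption 1, every node $j$ satisfies*
$$\sum_{l\ne j}\Big(E\big[\,|Y_j^*-Y_j^{(l)}|\;\big|\;U,A\big]\Big)^2\le\frac{R^2}{2\delta}.$$

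The bound holds for each realized network. For particular values of the noise, nearly every node may be pivotal for all the others, but the theorem shows that such values are rare. Because it controls a sum of squares, it also handles scores that concentrate on the newcomer's neighbors.

Put
$$\kappa_n=\frac{R}{\sqrt{2\delta(n+1)}},\qquad \eta_n=\frac{(1+2\Lambda)\kappa_n}{4\tau}.$$

**Theorem 2 (Coverage for a newcomer).** *In Setting A, suppose that Assumptions 1 and 2 hold and $\tau>0$.*

*(a) The error integrated over levels satisfies*
$$\int_0^1\big|P(Y_N^*\in\hat C_\alpha)-(1-\alpha)\big|\,d\alpha\le\eta_n+\frac1{n+1}.$$

*(b) For every $\alpha$, $P(Y_N^*\in\hat C_\alpha)\ge1-\alpha-\sqrt{2\eta_n}$.*

*(c) If the scores take values in $[0,B]$, then for every $\alpha$,*
$$\big|P(Y_N^*\in\hat C_\alpha)-(1-\alpha)\big|\le\frac{2e^{2B/\tau}}{\tau}(1+\Lambda)\kappa_n+\frac1{n+1}.$$

**Remark 1.** The jitter may shrink with $n$. By (b), asymptotic validity only requires $(1+\Lambda)/(\tau\sqrt n)\to0$.

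**Remark 2.** Take $k=n$ and predict by the average response of the $D$ training neighbors. The bounds in (a) and (c) are then of order $n^{-1/2}+E[D^{-1};D\ge1]^{1/2}$. They vanish whenever $D\to\infty$ in probability, however slowly.

For discrete responses, neither jitter nor regularity of the score is needed.

**Corollary 1.** *In Setting A, suppose that Assumption 1 holds and the responses are integers. For every equivariant score and every $\tau\ge0$,*
$$P(Y_N^*\in\hat C_\alpha)\ge1-\alpha-k\kappa_n-\sqrt{2\kappa_n}.$$

For continuous responses with Gaussian errors, saturation can be removed.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, $A$ is binary and $\tau>0$. Let $Y^{\mathcal S}$ be the least solution of $y_i=h(U_i,m_i^{\mathcal S}(y))+\epsilon_i$, where $\epsilon_i\sim N(0,1)$, $|h|\le R/2$, and $h$ is nondecreasing and left-continuous in its second argument. For each $x\ge1$, parts (a) and (b) of Theorem 2 hold with $\delta=P(\epsilon_1>R+x)$ and with $\eta_n$ increased by $2e^{-x^2/2}$.*

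Letting $x\to\infty$ slowly gives asymptotic validity under the condition in Remark 1.

### 4.2 Asymptotic Conditional Validity

A strongly interacting population may end up in very different states, such as widespread adoption or almost none. Marginal coverage averages over these states, whereas the analyst has observed one of them. Let $\mathcal F$ be generated by the incumbents' types, noise variables and mutual edges.

**Theorem 3 (Coverage given the pre-arrival data).** *Consider Setting A under Assumption 1 and the sparse graphon model. Keep $f$, the law of $U_i$ and $\tau>0$ fixed as $n\to\infty$, and let $k$ and $\rho_N$ be arbitrary. Suppose that $X_i$ and the network covariates $\hat Z_i$ are Euclidean vectors, and that for a fixed function $z$,*
$$\|\hat Z_N-z(\xi_N)\|+\frac1n\sum_{i\in\mathcal I_0}\min\{1,\|\hat Z_i-z(\xi_i)\|\}=o_P(1).$$
*Let the scores be $\hat s(y,X_i,\hat Z_i)$, where $\hat s$ is any $\mathcal F$-measurable $1$-Lipschitz function. Then*
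$$P(Y_N^*\in\hat C_\alpha\mid\mathcal F)=1-\alpha+o_P(1).$$

**Remark 3.** The learning algorithm may be arbitrarily unstable here. Its output must be Lipschitz, and it must be trained without seeing the newcomer.

### 4.3 Peer Effects of Mixed Sign

Without monotonicity, we have no bound on the change in an individual response. We can still control weighted averages of responses, and this suffices. In Setting B, let $D_N=\sum_jA_{Nj}$ and $d_i=d_i^{[N-1]}$, and define
$$\omega_m=\inf_{x>0}\Big\{P(D_N>xd_1)^{1/2}+2\sqrt{(3B_0+1)x}\;m^{-1/4}\Big\}.$$
When degree ratios are bounded, $\omega_m=O(m^{-1/4})$.

**Theorem 4.** *Consider Setting B under Assumption 1.*

*(a) For every equivariant score that does not use the training responses, and every $\tau\ge0$,*
$$P(Y_N^*\in\hat C_\alpha)\ge1-\alpha-2\sqrt{\omega_n}.$$

*(b) Suppose that $A$ follows the sparse graphon model, with any $\rho_N$ and a fixed $W$ such that $\int W(u,v)\,dv>0$ for almost every $u$. Use a linear smoother with $kE\|L_{N\cdot}\|_2^2=O(1)$ and a fixed $\tau>0$. Then $P(Y_N^*\in\hat C_\alpha)\to1-\alpha$ as $k,n\to\infty$.*

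## 5 Examples: Sharpness of the Bounds

Our examples use binary responses and the function
$$f_T(t,e)=\mathbf 1\{e>2/3\}+\mathbf 1\{1/3<e\le2/3\}\,\mathbf 1\{t>T\},\qquad 0<T<1,$$
which satisfies Setting A with $\delta=1/3$. A node is equally likely to be a *seed* (always 1), a *holdout* (always 0), or a *follower* with threshold $T$.

### 5.1 Predicting from Neighbors' Responses

Let $k=n$. Assign nodes independently and uniformly to $K$ blocks, and make each block a clique, with no edges between blocks. Every node uses $f_{1/3}$. The score is $|y-\hat\mu_i|$, where $\hat\mu_i$ is the average response of the training neighbors of $i$, or zero if there are none. Since $E[1/(D+1)]\le K/(n+1)$ for $D\sim\mathrm{Bin}(n,1/K)$, Example 2 gives $\Lambda\le\sqrt{2K}$.

**Theorem 5.** *Fix $\alpha\in(0,1)$ and $\tau>0$. There are positive constants $c$, $K_0$ and $n_0$ such that, for $n\ge n_0$ and $K_0\le K\le n/8$, this model satisfies*
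$$P(Y_N^*\in\hat C_\alpha)\le1-\alpha-c\sqrt{K/n}.$$

Thus the rate in Theorem 2(c) is the exact worst-case rate for Algorithm 1, from $\Lambda$ of constant order to $\Lambda$ of order $\sqrt n$. At the upper end, the expected degree is bounded and a constant amount of coverage is lost. The reason is that calibration nodes have already pulled their neighbors toward their own responses, and the newcomer has not.

### 5.2 Unrestricted Learners

By Corollary 1, every classifier is asymptotically safe if $k=o(\sqrt n)$. This threshold cannot be raised, even when the equilibrium is unique.

**Theorem 6.** *Fix $\alpha,\varepsilon\in(0,1)$, and let $k\le n$ with $k/\sqrt n\to\infty$. There is a sequence of stochastic block models in Setting A, with binary responses, $\delta=1/3$ and a unique solution of (2), and a learner with scores in $\{0,1\}$, such that*
$$\limsup_{n\to\infty}P(Y_N^*\in\hat C_\alpha)\le\varepsilon$$
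*for $\tau=0$ and for every sufficiently small fixed $\tau>0$.*

The only network covariate used is the degree. The learner locates the newcomer by finding where the responses are inconsistent with the updated degrees.

### 5.3 The Roles of Monotonicity and Noise

Neither condition can simply be deleted from Setting A. Both examples below use the complete graph and $\tau=0$.

For monotonicity, let seeds and holdouts each have probability $\delta<\min\{\alpha,1/2\}$. Let the remaining nodes respond 1 exactly when their neighborhood average is a multiple of $1/(N-1)$. With probability tending to one, the incumbents include both a seed and a holdout. The solutions are then unique, and the remaining nodes respond 0 before the arrival and 1 after it. With the score $s(y)=y$, coverage tends to $\delta$.

For the noise condition, place a single seed uniformly at random, and let every other node respond $\mathbf 1\{t>1/(N-1)\}$. Unless the newcomer is the seed, all observed responses are 1 and $Y_N^*=0$. With the score $1-y$ and $\alpha\ge1/(n+1)$, coverage is $1/N$.

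## 6 Discussion

Conformal prediction tolerates a test node that changes the equilibrium, even when interactions are strong enough to produce global cascades. The larger risk lies in how the fitted model uses the old responses.

Several questions remain open. Our lower bounds concern Algorithm 1, and another method might use neighbors' responses validly at bounded degree. We do not know the best exponents in Theorem 4(a) or in the last term of Corollary 1. We have not treated the multi-hop averages allowed in [14], for which an arrival also changes distances between incumbents. Finally, the last example above has dependent types, and we do not know whether binary cascades with i.i.d. types need the noise condition.

## Appendix

**Least solutions.** Write $f_i(t)=f(U_i,t,\epsilon_i)$. Call $y$ a *supersolution* on $\mathcal S$ if $y_i\ge f_i(m_i^{\mathcal S}(y))$ for all $i\in\mathcal S$. Iterating (2) from $y_i=\inf_tf_i(t)$ gives a bounded nondecreasing sequence, whose limit solves (2) by left-continuity. By induction, each iterate lies below every supersolution. Hence $Y^{\mathcal S}$ exists, is measurable, and lies below every supersolution. It follows that $Y^{\mathcal S}$ is nondecreasing in $\epsilon$. The construction commutes with relabeling.

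*Proof of Theorem 1.* Condition on $(U,A)$ and fix $l$. Let $Y^{l,+}$ and $Y^{l,-}$ be the least solutions on $[N]$ after replacing $\epsilon_l$ by $1-\delta(1-\epsilon_l)$ and by $\delta\epsilon_l$, respectively. We claim that
$$Y_j^*,\;Y_j^{(l)}\in\big[Y_j^{l,-},\,Y_j^{l,+}\big]\qquad(j\ne l). \tag{4}$$
For $Y^*$, this is monotonicity in $\epsilon_l$. For $Y^{(l)}$, write $m_j$ and $m_j^{(l)}$ for the averages with and without node $l$. For any vector $y$, the number $m_j(y)$ lies between $m_j^{(l)}(y)$ and $y_l$.

First take $y=Y^{l,+}$, so that $y_l\ge b$. For $j\neq l$, monotonicity and saturation give
$$y_j=f_j(m_j(y))\ge f_j\big(\min\{m_j^{(l)}(y),b\}\big)=f_j\big(m_j^{(l)}(y)\big).$$
Thus $y$ restricts to a supersolution on $[N]\setminus\{l\}$, which proves the upper bound.

Next let $y$ extend $Y^{(l)}$ by $y_l=a$. For $j\ne l$,
$$f_j(m_j(y))\le f_j\big(\max\{m_j^{(l)}(y),a\}\big)=y_j .$$
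Also $f(U_l,t,\delta\epsilon_l)\le a$ for all $t$. So $y$ is a supersolution of the system defining $Y^{l,-}$, and (4) follows.

The variable $\bar Y_j=Y_j^*-\inf_tf_j(t)$ lies in $[0,R]$, and the subtracted term does not involve $\epsilon_l$. The variables
$$\varphi_l=\frac{\mathbf 1\{\epsilon_l>1-\delta\}-\mathbf 1\{\epsilon_l\le\delta\}}{\sqrt{2\delta}}$$
are centered and orthonormal. For $j\ne l$, define
$$\iota_{jl}=E[Y_j^{l,+}-Y_j^{l,-}]=E[\bar Y_j\mid\epsilon_l>1-\delta]-E[\bar Y_j\mid\epsilon_l\le\delta]=\sqrt{2/\delta}\;E[\bar Y_j\varphi_l].$$
Bessel's inequality yields
$$\sum_{l\ne j}\iota_{jl}^2\le\frac2\delta\operatorname{Var}(\bar Y_j)\le\frac{R^2}{2\delta}. \tag{5}$$
By (4), $E|Y_j^*-Y_j^{(l)}|\le\iota_{jl}$. ∎

**Scores and p-values.** Put $S_N=s_N(Y_N^*;Y_{1:k})$, and put $S_i^*=s_i(Y_i^*;Y^*_{1:k})$ for $i\in\mathcal I$. For $v\in\mathbb R^{\mathcal I}$, let $p[v]$ be the p-value computed from the scores $v$ and the jitters. Write $p=p[S]$ and $p^*=p[S^*]$. The coverage event is $\{p>\alpha\}$.

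In both settings, $Y^*$ commutes with relabeling. Therefore $S^*$ is exchangeable, as in Theorem 1 of [14]. So $P(p^*\le t)\le t$, and for $\tau>0$ the variable $(n+1)p^*$ is uniform on $\{1,\dots,n+1\}$.

**Lemma 1.**

*(i) For $\tau>0$ and fixed $v,v'$,*
$$E\big|p[v]-p[v']\big|\le\frac1{n+1}\sum_{i\in\mathcal I_0}\min\Big\{1,\frac{|v_i-v_i'|+|v_N-v_N'|}{4\tau}\Big\}.$$

*(ii) Every random variable $p'$ satisfies $P(p'\le\alpha)\le\alpha+\sqrt{2E|p'-p^*|}$.*

*(iii) For $\tau>0$, let $\Psi(v)=P(p[v]>\alpha)$. On $[0,B]^{\mathcal I}$,*
$$0\le-\partial_N\Psi\le\frac1{2\tau},\qquad 0\le\partial_i\Psi\le\frac{e^{2B/\tau}}{2\tau n}\quad(i\in\mathcal I_0).$$
*Moreover, $-\partial_N\Psi\ge c(\alpha,\tau,B)>0$ on this cube for all large $n$.*

*Proof.* (i) The density of $\tau(V_i-V_N)$ is at most $1/(4\tau)$. This bounds the probability that the comparison between $i$ and $N$ changes.

(ii) If $P(p'\le\alpha)=\alpha+x$ with $x>0$, then
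$$E|p'-p^*|\ge\int_0^xP(p'\le\alpha,\ p^*>\alpha+t)\,dt\ge\int_0^x(x-t)\,dt=x^2/2 .$$

(iii) Let $r=\lceil(n+1)(1-\alpha)\rceil$. If $r=n+1$, which happens only for bounded $n$, then $\Psi\equiv1$. Otherwise, let $Q$ be the $r$th smallest jittered calibration score. Let $G$ and $g$ be the distribution function and density of $\tau V_N$. Then $\Psi(v)=E\,G(Q-v_N)$, so
$$-\partial_N\Psi=E\,g(Q-v_N),\qquad\partial_i\Psi=E\big[g(Q-v_N)\mathbf 1\{i\text{ has rank }r\}\big].$$
Thus $\sum_{i\in\mathcal I_0}\partial_i\Psi=-\partial_N\Psi\le1/(2\tau)$. Swapping two arguments of the joint density $\prod_ig(t_i-v_i)$ changes it by a factor of at most $e^{2B/\tau}$. Hence $\partial_i\Psi\le e^{2B/\tau}\partial_{i'}\Psi$, and we average over $i'\in\mathcal I_0$.

Finally, $Q-v_N$ is within $B$ of the $r$th smallest calibration jitter, which converges in probability to a finite limit. Since $g$ is positive and continuous, the lower bound follows. ∎

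*Proof of Theorem 2.* Set $\iota_{jj}=0$. By (5) and Cauchy–Schwarz,
$$\frac1{n+1}\sum_{l\in\mathcal I}\iota_{jl}\le\kappa_n\qquad\text{for every }j. \tag{6}$$
Both $H$ and $\iota$ are equivariant functions of $(U,A)$. Inside an expectation, we may therefore replace the newcomer's index by an average over $l\in\mathcal I$. Applying Cauchy–Schwarz in $l$ and then (5),
$$E|S_N-S_N^*|\le E\sum_{j\le k}H_{Nj}\iota_{jN}=\frac1{n+1}E\sum_{j\le k}\sum_{l\in\mathcal I}H_{lj}\iota_{jl}\le\Lambda\kappa_n. \tag{7}$$
Similarly, by (6),
$$\frac1{n+1}\sum_{i\in\mathcal I_0}E|S_i-S_i^*|\le\frac1{(n+1)^2}E\sum_{i,l\in\mathcal I}\Big(\iota_{il}+\sum_{j\le k}H_{ij}\iota_{jl}\Big)\le(1+\Lambda)\kappa_n. \tag{8}$$
The last step uses that the mean of each column of $H$ is at most its root mean square.

The jitters are independent of the scores, so Lemma 1(i) gives $E|p-p^*|\le\eta_n$. Now $|P(p^*>\alpha)-(1-\alpha)|\le1/(n+1)$, and
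$$\int_0^1|\mathbf 1\{p>\alpha\}-\mathbf 1\{p^*>\alpha\}|\,d\alpha=|p-p^*|.$$
This proves (a), and Lemma 1(ii) proves (b). Part (c) follows from Lemma 1(iii), (7) and (8), which give
$$E|\Psi(S)-\Psi(S^*)|\le\frac{\kappa_n}{2\tau}\Big(\Lambda+\frac{n+1}ne^{2B/\tau}(1+\Lambda)\Big).\qquad∎$$

*Proof of Corollary 1.* For integer responses, $P(Y_j\ne Y_j^*)\le E\iota_{jN}$. Let $p'$ be the p-value of $Y_N^*$ computed from the post-arrival training responses and the pre-arrival calibration responses. Averaging over the newcomer's index and using (6), we obtain
$$P(p\ne p')\le k\kappa_n,\qquad E|p'-p^*|\le\frac1{n+1}\sum_{i\in\mathcal I_0}P(Y_i\ne Y_i^*)\le\kappa_n.$$
Apply Lemma 1(ii) to $p'$. ∎

*Proof of Proposition 1.* Write the Gaussian errors as increasing transforms of uniform variables. The overriding noise condition holds with $b=-a=R/2+x$. The construction of least solutions and the proof of (5) are unchanged.

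For $l=N$, the proof of (4) needs saturation only if $m_j^{(N)}(y)\notin[a,b]$ for some $j$ with $A_{jN}=1$. Let $\mathcal G$ be the event that, for every such $j$, the average Gaussian error of its other neighbors lies in $[-x,x]$. Every incumbent's response is within $R/2$ of its error, so (4) holds for $l=N$ on $\mathcal G$. Repeating (7) and (8) on this event gives $E|p-p^*|\le\eta_n+P(\mathcal G^c)$.

Put $D_j=\sum_iA_{ji}$. A union bound and exchangeability give
$$P(\mathcal G^c)\le E\sum_{j:D_j\ge2}A_{jN}e^{-x^2(D_j-1)/2}=\frac1NE\sum_{j:D_j\ge2}D_je^{-x^2(D_j-1)/2}\le2e^{-x^2/2}.$$
The last step holds because $de^{-x^2(d-1)/2}$ decreases over integers $d\ge2$ when $x\ge1$. Conclude as in Theorem 2. ∎

*Proof of Theorem 3.* By Lemma 1(i), replacing each $\hat Z_i$ by $Z_i=z(\xi_i)$ in the arguments of $\hat s$ changes $p$ by $o_P(1)$. Make this replacement. Let $\hat P$ be the empirical law of $(Y_i,X_i,Z_i)$ over $\mathcal I_0$. Let $\bar P$ be the conditional law of $(Y_N^*,X_N,Z_N)$ given $\mathcal F$.

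Fix a Lipschitz function $\phi$ with values in $[0,1]$, and write $\phi_i^{\mathcal S}=\phi(Y_i^{\mathcal S},X_i,Z_i)$. Put $O=[N-1]$, and draw a second newcomer $N'$ from the same model. Given $\mathcal F$, the two newcomers have i.i.d. types, noise and edges to $O$. For distinct $i,j\in\mathcal I_0$, it follows that
$$E(\hat P\phi-\bar P\phi)^2\le\frac1n+E\big[\phi_i^O\phi_j^O\big]-2E\big[\phi_i^O\phi_N^{O\cup\{N\}}\big]+E\big[\phi_N^{O\cup\{N\}}\phi_{N'}^{O\cup\{N'\}}\big].$$
By Theorem 1 and exchangeability, each arrival changes a given response by $O(n^{-1/2})$ in mean. At this cost, we may replace every population on the right by $O\cup\{N,N'\}$. The three expectations then coincide, so $\hat P\phi-\bar P\phi=o_P(1)$.

The mean measures of $\hat P$ and $\bar P$ are tight, since $|Y_i^{\mathcal S}|\le|f_i(a)|+R$. By the Arzelà–Ascoli theorem, the convergence is therefore uniform over functions with a common bound and Lipschitz constant. This includes the functions $G(t-\hat s(\cdot))$ for $t\in\mathbb R$.

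Let $F$ be the conditional distribution function of $S_N+\tau V_N$ given $\mathcal F$. We have shown that $F(t)$ is uniformly within $o_P(1)$ of $n^{-1}\sum_{i\in\mathcal I_0}G(t-S_i)$. This average is in turn uniformly within $o_P(1)$ of the empirical distribution function of the jittered calibration scores, by Chebyshev's inequality at finitely many quantiles and monotonicity. Hence
$$p=1-F(S_N+\tau V_N)+o_P(1).$$
Since $F$ is continuous, the leading term is uniform given $\mathcal F$. Thus $P(p>\alpha\mid\mathcal F)\to1-\alpha$ in $L^1$. ∎

**Lemma 2.** *In Setting B, under Assumption 1, let $c$ be a function of $(U,A,V)$ supported on a fixed set of $m$ incumbents. Then*
$$E|c\cdot(Y^*-Y)|\le\omega_m\,\big(mE\|c\|_2^2\big)^{1/2}.$$

*Proof.* Condition on $(U,A,V)$. Write $\Phi=\Phi_{[N-1]}$, and identify $Y^*$ with its restriction to the incumbents. Up to a term not involving $y$,
$$\Phi_{[N]}(y,y_N)-\Phi(y)=\sum_{j<N}A_{jN}y_j\big[\beta_{jN}y_N+\gamma_{jN}+(d_j^{[N]}-d_j)(\gamma_j+\epsilon_j)\big],$$
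where $d_j^{[N]}-d_j\in\{0,1\}$. Comparing the maximizer of $\Phi_{[N]}$ with $(Y,Y_N^*)$ gives
$$\Phi(Y^*)\ge\max\Phi-\Gamma,\qquad\Gamma=\sum_{j<N}A_{jN}(3B_0+|\epsilon_j|).$$

For $\theta>0$, let $Y^{\pm\theta}$ maximize $\Phi(y)\pm\theta\,c\cdot y$. Comparing these maximizers with $Y^*$ yields
$$c\cdot Y^{-\theta}-\Gamma/\theta\le c\cdot Y^*\le c\cdot Y^{\theta}+\Gamma/\theta .$$
The same inequalities hold for $Y$ with $\Gamma$ replaced by zero. Therefore
$$|c\cdot(Y^*-Y)|\le c\cdot(Y^{\theta}-Y^{-\theta})+\Gamma/\theta.$$

The vectors $Y^{\pm\theta}$ are the pre-arrival responses with noise $\epsilon_i\pm\theta c_i/d_i$. These two Gaussian noise laws have total variation distance at most $\theta\|c/d\|_2$, and $c\cdot y$ ranges over an interval of length $\|c\|_1$. Taking expectations and optimizing over $\theta$ gives
$$E\big[|c\cdot(Y^*-Y)|\bigm|U,A,V\big]\le2\sqrt{(3B_0+1)D_N\|c\|_1\|c/d\|_2}. \tag{9}$$

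Now fix $x>0$, and split $c$ according to whether $D_N\le xd_i$. For the part where this holds, the right side of (9) is at most $2\sqrt{(3B_0+1)x}\,m^{1/4}\|c\|_2$. By Cauchy–Schwarz and exchangeability, the other part has expected $\ell_1$ norm at most $\{mP(D_N>xd_1)E\|c\|_2^2\}^{1/2}$. Add the two bounds and minimize over $x$. ∎

*Proof of Theorem 4.* (a) For $y\in\{0,1\}$ and $i\in\mathcal I_0$, put
$$c_i^y=\frac{\mathbf 1\{s_i(1)+\tau V_i\ge s_N(y)+\tau V_N\}-\mathbf 1\{s_i(0)+\tau V_i\ge s_N(y)+\tau V_N\}}{n+1}.$$
Then $n\|c^y\|_2^2\le1$, and $p-p^*=c^y\cdot(Y-Y^*)$ on $\{Y_N^*=y\}$. Lemma 2 gives
$$E|p-p^*|\le2\omega_n, \tag{10}$$
and Lemma 1(ii) applies. The bound (10) does not use equivariance of the scores.

(b) First we show that $\omega_k,\omega_n\to0$. We have $ED_N\le N\rho_N$. Given $\xi_1$, the pre-arrival degree of node 1 is binomial with $N-2$ trials. Its success probability is at least $\rho_Nq(\xi_1)$, where $q(u)=\int\min\{W(u,v),1\}\,dv>0$. Hence
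$$E[1/d_1\mid\xi_1]\le\frac{2}{(N-1)\rho_Nq(\xi_1)}.$$
So $D_N/d_1$ is tight, and the claim follows.

Let $\hat\mu=LY_{1:k}$ and $\hat\mu^*=LY^*_{1:k}$. By Lemma 2 and equivariance of $L$, $E|\hat\mu_i-\hat\mu_i^*|=O(\omega_k)$ uniformly over $i\in\mathcal I$. By Lemma 1(i), replacing $\hat\mu$ with $\hat\mu^*$ changes $p$ by $O(\omega_k)$ in mean.

Give $\mathbb R^{\mathcal I}$ the norm $(\mu_N^2+n^{-1}\sum_{i\in\mathcal I_0}\mu_i^2)^{1/2}$. The vector $\hat\mu^*$ lies in the image of the Euclidean unit ball under $\sqrt kL$. The squared Hilbert–Schmidt norm of this map has expectation $2kE\|L_{N\cdot}\|_2^2=O(1)$.

Fix $\varepsilon>0$. A bound on the Hilbert–Schmidt norm bounds both the largest singular value and the number of singular values above $\varepsilon/2$. So, with probability at least $1-\varepsilon$, the image has an $\varepsilon$-net determined by $(A,X)$ with at most $M_\varepsilon$ points, where $M_\varepsilon$ does not depend on $n$ or $k$.

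Replace $\hat\mu^*$ by its nearest net point in both p-values, using Lemma 1(i). Then sum (10) over the net. This gives
$$E|p-p^*|\le O(\omega_k)+\varepsilon+\varepsilon/\tau+2M_\varepsilon\omega_n .$$
Let $k,n\to\infty$ and then $\varepsilon\to0$. It follows that $p$ converges in law to the uniform distribution. ∎

*Proof of Theorem 5.* Take $K_0\ge4$. Let $M$ be the number of incumbents in the newcomer's block, and let $J$ be the number of seeds among them. Then $M\sim\mathrm{Bin}(2n,1/K)$, with mean $\lambda=2n/K\ge16$.

Before the arrival, the followers in this block respond 1 exactly when $3J\ge M$. After it, they do so exactly when $3(J+\mathbf 1\{N\text{ is a seed}\})\ge M+1$. Incumbents' responses can therefore change only on the events
$$E_0=\{3J=M,\ N\text{ is not a seed}\},\qquad E_1=\{M-3J\in\{1,2\},\ N\text{ is a seed}\}.$$
On $E_0$, the followers switch to 0 and $Y_N^*=0$. On $E_1$, they switch to 1 and $Y_N^*=1$. On either event, $S_N-S_N^*$ equals the proportion of followers among the block's training nodes, taken to be zero if there are none. In particular, $S_N\ge S_N^*$ always.

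By Chebyshev's inequality, $P(\lambda/2\le M\le3\lambda/2)\ge3/4$. For $m+1\le2\lambda$,
$$\frac{P(M=m+1)}{P(M=m)}=\frac{2n-m}{(m+1)(K-1)}\ge\frac14 .$$
Rounding $m$ up to a multiple of 3 shows that, with probability at least $1/28$, $M$ is a positive multiple of 3 not exceeding $2\lambda$.

Given such an $M$, the block contains a training node with probability at least $1/2$. By Stirling's formula, $E_0$ has conditional probability at least $c_0/\sqrt M$ given the block assignments. On $E_0$, each incumbent in the block is a follower with conditional probability $1/3$. Thus
$$E(S_N-S_N^*)\ge c_1\lambda^{-1/2}.$$

At most $M$ calibration scores change, each by at most 1. They change only if $J=\lfloor M/3\rfloor$, which has conditional probability $O(M^{-1/2})$ for $M\ge1$. Hence $\sum_{i\in\mathcal I_0}E|S_i-S_i^*|\le C_1\sqrt\lambda$. For large $n$, Lemma 1(iii) now gives
$$E\Psi(S)\le1-\alpha+\frac1{n+1}-\frac{c_2}{\sqrt\lambda}+\frac{C_2\sqrt\lambda}{n}.$$
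Since $1/(n+1)\le\sqrt\lambda/n=2/(K\sqrt\lambda)$, the negative term dominates when $K_0$ is large enough. ∎

*Proof of Theorem 6.* Fix an integer $K>2/\alpha$, and put $w_n=k^{1/2}n^{-3/4}$. Then
$$w_n\to0,\qquad w_n\sqrt n\to\infty,\qquad nw_n/k\to0.$$
Each node has three independent observed covariates:

- a group, uniform on $[K]$;
- a role, which is *reader* with probability $\varepsilon/2$ and *source* otherwise;
- a threshold $T_i$, uniform on $[1/2-w_n,1/2+w_n]$.

Connect each reader to all sources in its group, with no other edges. Sources respond $\mathbf 1\{\epsilon_i>1/2\}$, and readers use $f_{T_i}$. For large $n$, Setting A holds with $\delta=1/3$. The solution is unique because sources ignore their neighbors.

Let $t_g$ be the average response of the incumbent sources in group $g$. Then $t_g=1/2+O_P(n^{-1/2})$, so with probability tending to one it lies in the middle half of the threshold interval. Given the covariates and the sources' responses, the training readers in group $g$ respond independently. They respond 1 with probability $2/3$ if $T_i<t_g$, and with probability $1/3$ otherwise.

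Order these readers by threshold. Let $\hat t_g$ be the threshold at which the partial sums of $2Y_i-1$ first reach their maximum. The sums have drift $1/3$ before $t_g$ and $-1/3$ after it. By Hoeffding's inequality, the sum $v$ places to either side of the change point reaches the sum at that point with probability at most $e^{-v/18}$. So the maximizer is $O_P(1)$ places from the change point. The thresholds are uniform and independent of $t_g$, and their number is of order $k$. Therefore
$$\hat t_g-t_g=O_P(w_n/k)=o_P(1/n).$$

Let $M_g\le2n+1$ be the number of sources in group $g$ after the arrival. This is the degree in $A$ of each of the group's readers. If the newcomer is not a source in group $g$, then $M_gt_g$ is an integer. If it is, then
$$M_gt_g=(M_g-1)t_g+t_g$$
is an integer plus $1/2+o_P(1)$.

The learner flags group $g$ when $M_g\hat t_g$ is more than $1/4$ from every integer; groups without training readers are not flagged. It assigns score 1 to nodes in flagged groups and score 0 to all others. If the newcomer is a source, then with probability tending to one exactly its group is flagged.

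When that happens and $\tau V_N\ge-1/2$, the law of large numbers gives
$$p\le1/K+P(\tau V_N\ge1/2)+o_P(1).$$
Choose $\tau$ small enough that $P(\tau V_N\ge1/2)\le\min\{\alpha,\varepsilon\}/2$. Then $p\le\alpha$ on this event, up to a set of vanishing probability. The limiting coverage is therefore at most
$$P(N\text{ is a reader})+P(\tau V_N<-1/2)\le\varepsilon.\qquad∎$$
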